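# A Product Formula for Optimal Sensor Scheduling of Unstable Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of $N$ independent linear systems by a sensor that measures one of them per time step. We determine how the smallest achievable worst-target Kalman error grows with $N$. For a target with $p$ outputs and eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$, let $M$ be the product of $\max\{1,|\lambda_j|\}$ over $j=1,\,p+1,\,2p+1,\dots$. We first show that no schedule does better than $\prod_i M_i^2$, up to a factor polynomial in $N$. This holds for all detectable single-output targets and for almost all multi-output targets. We next construct nearly evenly spaced schedules that attain this value. Their loss is polynomial in $N$ for finitely many target models, and $\exp O(N^{2/3})$ for uniform compact families of models. For generic unstable single-output models they are optimal within a constant factor. Finally, examples show that round robin can fail and that the genericity condition for several outputs cannot be dropped.

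## 1 Introduction

We consider one sensor shared by $N$ independent targets, and ask how small the largest tracking error can be made. As a motivating example, take a camera that must keep track of many unstable vehicles but can point at only one at a time. Each added vehicle lengthens the time for which the others go unobserved. A designer needs to know what that vehicle costs, how much attention it should receive, and how its visits should be spaced.

We show that, for large $N$, one number per target answers these questions. Order the eigenvalues of $A$ by decreasing modulus, with multiplicity, and define

$$M_p(A)=\prod_{j=1,\;p+1,\;2p+1,\dots}\max\{1,|\lambda_j|\}.\tag{1}$$

Thus $M_1(A)$ is the Mahler measure. Up to lower-order factors, a target with $p$ outputs multiplies the optimal error by $M_p(A)^2$. It should be visited at nearly equal intervals, with frequency proportional to $\log M_p(A)$.

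### 1.1 Related Work and Contributions of This Paper

Our starting point is the min-max problem of Li and Elia [1]. They bound its value from above by that of an i.i.d. random schedule, and optimize a Riccati relaxation of the latter. They also propose evenly spread sequences of "minimal consecutiveness" as a heuristic, leaving their analysis open. Their upper bound is infinite when there are many unstable targets, and they give no lower bound.

In continuous time, a convex relaxation is tight under arbitrarily fast switching [2]. In discrete time, there are structural results for scalar targets [3] and for sensors that transmit local state estimates [4–6]. In the latter model each transmission resets the covariance, which raw measurements of a vector state do not. Reference [7] treats raw measurements and gives sufficient conditions for schedulability, using pinwheel scheduling or runs of consecutive visits. To our knowledge, the growth rate of the optimal cost has not been determined for partially observed vector targets.

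Several of our ingredients have predecessors.

- The volume argument behind inequality (8) is the classical one from data-rate and signal-to-noise theorems [8–10].
- Nonuniform sampling is a known remedy for loss of observability [11,12]. Here it must give quantitative bounds for all targets at once, while wasting almost no time slots. Our choice of perturbation is in the spirit of Turán's power-sum method [13].
- For scalar unstable targets, the problem on a logarithmic scale is essentially bamboo garden trimming [14]. Our packings use familiar merging and rounding ideas from periodic scheduling [14,15].

The main contributions are:

1. We determine the exponential growth rate of the optimal cost over all schedules. For single-output targets, time sharing of uncoded measurements attains the entropy bound.
2. For generic multi-output targets, we show that the rate is given by (1). In general this exceeds both the entropy bound and the spectral radius bound.
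3. We construct schedules that attain the rate, and show that their visiting frequencies are asymptotically the only ones that can.

### 1.2 Notations and Organization

We write $A'$ for the transpose and $A^*$ for the conjugate transpose. Invariant subspaces are taken over $\mathbb C$, and $A^{-1}$ is applied only on invariant subspaces where it exists. An eigenvalue is *unstable* if its modulus exceeds one. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $N$ or on the schedule.

Section 2 states the problem and the main theorems. Section 3 proves the lower bound and analyzes a single target under nearly periodic visits. Section 4 constructs the schedules. Sections 5 and 6 give extensions and examples.

## 2 Sensor Scheduling Problem Setup

Target $i\in\{1,\dots,N\}$ obeys

$$x_i[k+1]=A_ix_i[k]+w_i[k],\qquad y_i[k]=C_ix_i[k]+v_i[k]\in\mathbb R^{p_i}.$$

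The noises and initial states are independent zero-mean Gaussian vectors. The noise covariances are $Q_i\succ0$ and $R_i\succ0$. A schedule is a choice of $\xi_i[k]\in\{0,1\}$ with $\sum_i\xi_i[k]=1$. The measurement $y_i[k]$ is received when $\xi_i[k]=1$, which we call a *visit*. The Kalman prediction covariance satisfies

$$P_i[k+1]=A_i\big(P_i[k]^{-1}+\xi_i[k]C_i'R_i^{-1}C_i\big)^{-1}A_i'+Q_i,\qquad P_i[1]\succeq Q_i.\tag{2}$$

**Deterministic Scheduling Problem** [1]:

$$\mu_d=\inf_{\xi}\ \max_i\ \limsup_{t\to\infty}\frac1t\sum_{k=1}^t\operatorname{Tr}P_i[k].$$

**Assumption 1.** The models $(A_i,C_i,Q_i,R_i)$ belong to a fixed compact set $\mathcal K$ of bounded dimensions. Every model in $\mathcal K$ is detectable and has $Q,R\succ0$. We denote the largest state dimension by $n$.

For several outputs we need a nondegeneracy condition. Let $F$ be an invertible $d\times d$ matrix with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_d|$, let $C$ have $p$ rows, and put $\nu=\lceil d/p\rceil$. For integer *lags* $0=t_0<t_1<\dots<t_\nu$, let $O(t)$ consist of the first $d$ rows of

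$$\begin{bmatrix}CF^{-t_1}\\ \vdots\\ CF^{-t_\nu}\end{bmatrix}.$$

Row $l$ has lag $\tau_l=t_{\lceil l/p\rceil}$. The *normalized determinant* of the pair $(F,C)$ is

$$D(t)=\det O(t)\,\prod_{l=1}^d\lambda_l^{\tau_l}.\tag{3}$$

**Definition 1.** Let $\Lambda\ge1$, and let $A$ have $d$ unstable eigenvalues. The pair $(A,C)$ is *$\Lambda$-regular* if $d=0$ or the following hold.

1. $|\lambda_d|\ge1+1/\Lambda$.
2. There are unit eigenvectors $u_1,\dots,u_d$ for $\lambda_1,\dots,\lambda_d$ such that $[u_1\cdots u_d]$ has least singular value at least $1/\Lambda$.
3. For every nonempty $I\subseteq\{1,\dots,d\}$, the normalized determinant $D_I$ of $\big(\operatorname{diag}(\lambda_j)_{j\in I},[Cu_j]_{j\in I}\big)$ satisfies $|D_I(t)|\ge(\Lambda\max_jt_j)^{-\Lambda}$ for all lags.

**Theorem 1.** *Under Assumption 1, suppose that each target has one output or is $\Lambda$-regular. Put $M_i=M_{p_i}(A_i)$. There is a constant $K$, depending only on $\mathcal K$ and $\Lambda$, such that for all $N\ge2$,*

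$$N^{-K}\prod_{i=1}^NM_i^2\ \le\ \mu_d\ \le\ e^{KN^{2/3}}\prod_{i=1}^NM_i^2.$$

*If $\mathcal K$ is finite, then*

$$N^{-K}\prod_{i=1}^NM_i^2\ \le\ \mu_d\ \le\ N^{K}\prod_{i=1}^NM_i^2.$$

*The upper bounds also hold for the peak criterion $\max_i\limsup_k\operatorname{Tr}P_i[k]$.*

The proof occupies Sections 3 and 4. Single-output targets may have Jordan blocks, eigenvalue ratios that are roots of unity, and singular $A$. For several outputs, the next theorem shows that the hypothesis is generic.

**Theorem 2.** *Let $p\ge2$. For Lebesgue-almost every real $A$, and for every $A$ with distinct positive eigenvalues, the following holds: for almost every real $C$ with $p$ rows, $(A,C)$ is $\Lambda$-regular for some $\Lambda$.*

**Proof.** See the Appendix. ∎

**Remark 1.** For one output, the critical probability of the modified Riccati equation used in [1] is $q_i^c=1-M_i^{-2}$ [16]. The relaxation in [1] is feasible only when $\sum_iq_i^c<1$. Theorem 1 shows that the same numbers govern the deterministic problem beyond this range, through the product $\prod_i(1-q_i^c)^{-1}$.

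## 3 Bounds on the Maximal Estimate Error among Targets

Fix $\Lambda$. For any model in $\mathcal K$, put $\kappa=\log M_p(A)$ if it is $\Lambda$-regular and $\kappa=\log M_1(A)$ otherwise. Let $H=\sum_i\kappa_i$. Under the hypothesis of Theorem 1 we have $e^{2H}=\prod_iM_i^2$. Our upper bounds in terms of $H$ will need only Assumption 1.

Most of this section concerns one target, so we drop its index.

### 3.1 Two Basic Lemmas

The first lemma rescales a matrix by the dual variables of an assignment problem.

**Lemma 1.** *Let $a_1\ge\dots\ge a_d$ and $0=\tau_0\le\tau_1\le\dots\le\tau_d$. Let $O$ be a $d\times d$ matrix with $|O_{li}|\le b\,e^{-a_i\tau_l}$. Define*

$$f_l=\sum_{j>l}a_j(\tau_j-\tau_{j-1}),\qquad h_i=f_i+a_i\tau_i,\qquad \tilde O_{li}=e^{-f_l}O_{li}e^{h_i}.$$

1. *For $0\le l\le d$ we have $h_i-a_i\tau_l\le f_l$, with equality for $l=i-1$ and $l=i$. In particular $h_i\le h_1=f_0$ and $h_i\le a_i\tau_d$.*
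2. *$|\tilde O_{li}|\le b$, and $|\det\tilde O|=|\det O|\exp\sum_ia_i\tau_i$.*
3. *If $\det O\ne0$, every vector $z$ satisfies*
$$|z_i|\le d!\,b^{d-1}|\det\tilde O|^{-1}e^{h_i-\min_lf_l}\|Oz\|_\infty .$$

**Proof.** For $l<i$,
$$f_l-f_i=\sum_{l<j\le i}a_j(\tau_j-\tau_{j-1})\ge a_i(\tau_i-\tau_l),$$
with equality if $l=i-1$. For $l>i$, similarly, $f_i-f_l\le a_i(\tau_l-\tau_i)$. This proves item 1, and item 2 follows. Item 3 is Cramer's rule for $\tilde O$. ∎

We always apply the lemma to $O=O(t)$ with $a_i=\log|\lambda_i|$. Then $|\det\tilde O|=|D(t)|$ and

$$f_0=\sum_{j=1}^{\nu}(t_j-t_{j-1})\log|\lambda_{1+(j-1)p}|.\tag{4}$$

Every $p$-th eigenvalue appears in (4) because the row lag changes once every $p$ rows.

**Lemma 2.** *For $k\ge1$,* $\;A'P[k+1]^{-1}A\preceq P[k]^{-1}+\xi[k]C'R^{-1}C.$

**Proof.** Call the right-hand side $S^{-1}$. By (2), $P[k+1]\succeq ASA'$. Hence $\|P[k+1]^{-1/2}AS^{1/2}\|\le1$, which is the claim. ∎

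We also use a standard bound. Suppose $U$ is triangular of order at most $n$, $\|U\|\le K$, and its diagonal entries have modulus at most $\rho$, where $\rho\ge c$. Then

$$\|U^t\|\le K(1+t)^{n}\rho^t.\tag{5}$$

Indeed, expand $U^t$ in the diagonal and strictly triangular parts of $U$. Every word with $n$ or more strictly triangular factors vanishes.

### 3.2 The Lower Bound

We first find a large state that the past measurements can barely distinguish from zero.

**Lemma 3.** *Let the target be $\Lambda$-regular with $d\ge1$ unstable eigenvalues, and let $\nu=\lceil d/p\rceil$. Suppose its last $\nu$ visits before time $k$ were at $k-t_1>\dots>k-t_\nu\ge1$. Then, with $f_0$ given by (4),*

$$\operatorname{Tr}P[k]\ge c\,t_\nu^{-K}e^{2f_0}.\tag{6}$$

**Proof.** Apply Lemma 1 to the pair in Definition 1 with $I=\{1,\dots,d\}$. We may take $b=\|C\|$. Put $d_1=1+(\nu-1)p$, and consider the upper left $(d_1-1)\times d_1$ block of $\tilde O$. Its signed maximal minors form a null vector $\zeta$ of the block, with $|\zeta_i|\le K$. Since $h_i-f_{i-1}=a_i\tau_{i-1}$,

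$$|\zeta_1|=|D_{\{2,\dots,d_1\}}(t_1,\dots,t_{\nu-1})|\ge c\,t_\nu^{-K}.$$

If $\nu=1$, we simply take $\zeta_1=1$.

Let $x=\sum_{i\le d_1}\zeta_ie^{h_i}u_i$. This vector has three properties:

- $\|x\|\ge c\,t_\nu^{-K}e^{f_0}$, since $h_1=f_0$;
- $CA^{-t_j}x=0$ for $j<\nu$, since $\zeta$ is a null vector;
- $\|A^{-t}x\|\le K(1+1/\Lambda)^{-(t-t_\nu)}$ for $t\ge t_\nu$, since $h_i\le a_it_\nu$.

Iterate Lemma 2 along the trajectory $A^{-t}x$. The last $\nu-1$ visits contribute nothing, so

$$x^*P[k]^{-1}x\le K\|A^{-(k-1)}x\|^2+K\sum_{t\ge t_\nu}\|A^{-t}x\|^2\le K.$$

Now use $\operatorname{Tr}P[k]\ge\|x\|^2/(x^*P[k]^{-1}x)$. ∎

**Theorem 3 (necessary visiting rate).** *Suppose a target has average cost at most $\gamma<\infty$, and let $r=\liminf_t t^{-1}\sum_{k\le t}\xi[k]$. If it has one output or is $\Lambda$-regular, then*

$$2\kappa\le r\log(K\gamma)+Kr\log(1/r).\tag{7}$$

*For every model in $\mathcal K$,*

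$$2\log M_1(A)\le p\,r\log(1+K\gamma/r).\tag{8}$$

*The right-hand sides are read as zero when $r=0$.*

**Proof.** Since $\gamma\ge\operatorname{Tr}Q\ge c$, we may assume $K\gamma\ge1$. Both claims are then trivial if $A$ has no unstable eigenvalue, so suppose it has one. Finite average cost implies $\operatorname{Tr}P[k]=O(k)$.

We start with (8). Let the columns of $U$ be an orthonormal basis of the unstable subspace, and put $Y[k]=U^*P[k]^{-1}U$. Then $UY[k]^{-1}U^*\preceq P[k]$. Restricting Lemma 2 to this subspace and taking determinants gives

$$2\log M_1(A)+\log\det Y[k+1]-\log\det Y[k]\le\xi[k]\,p\log\big(1+K\operatorname{Tr}P[k]\big).$$

Sum over $k\le t$, and note that $\log\det Y[t+1]\ge-O(\log t)$. Apply Jensen's inequality over the visits. Dividing by $t$ and passing to a subsequence that realizes $r$ gives (8). For $p=1$, this implies (7).

Now let the target be $\Lambda$-regular. After $g$ steps without a visit, its error is at least $c|\lambda_1|^{2g}$. Hence there are infinitely many visits $k_1<k_2<\cdots$, and the gaps $g_l=k_l-k_{l-1}$ are $O(\log k_l)$.

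Apply (6) at the times $k_l$ with $\nu<l\le J$. At time $k_l$ we have $t_j-t_{j-1}=g_{l+1-j}$. For each $j\le\nu$, the mean of $g_{l+1-j}$ over these $l$ is $(1+o(1))k_J/J$. The logarithm of the right-hand side of (6) is convex in the gaps. Jensen's inequality therefore gives

$$\gamma+o(1)\ \ge\ \frac1{k_J}\sum_{l=\nu+1}^J\operatorname{Tr}P[k_l]\ \ge\ c\,(k_J/J)^{-K}\exp\big(2\kappa(1+o(1))k_J/J\big).$$

Since $\limsup k_J/J=1/r$, we conclude that $r>0$ and $\gamma\ge c\,r^Ke^{2\kappa/r}$. This is (7). ∎

**Proof of the lower bound in Theorem 1.** Consider a schedule of cost $\gamma$. Its rates satisfy $\sum_ir_i\le1$, so $\sum_ir_i\log(1/r_i)\le\log(N+1)$. Summing (7) gives $2H\le\log(K\gamma)+K\log(N+1)$. ∎

### 3.3 Nearly Periodic Visits

Periodic sampling can destroy detectability, and different periods generally cannot share the sensor without perturbation. We address these two difficulties in turn.

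Write $[T]_z=1+z+\dots+z^{T-1}$. Call $T$ a *good period* for $A$ if $|[T]_z|\ge1/(4T)$ for every ratio $z$ of two nonzero eigenvalues with $|z|\le1$. Let $s_0=(n^2+1)!$.

**Lemma 4.** *For each integer $\hat T\ge s_0$, the interval $[\hat T,\hat T+s_0]$ contains a good period.*

**Proof.** The interval contains $n^2+1$ consecutive terms of the progression $1+(n^2)!\,\mathbb Z$. These are pairwise coprime: a prime dividing two of them divides their difference, hence is at most $n^2$, hence divides neither.

Let $T,T'$ be two of these terms. Choose integers $1\le\alpha\le T'$ and $0\le\beta<T$ with $\alpha T-\beta T'=1$. Then $[\alpha T]_z-z[\beta T']_z=1$. For $|z|\le1$, it follows that

$$1\le\alpha|[T]_z|+\beta|[T']_z|\le2T|[T]_z|+2T'|[T']_z|.$$

Thus each ratio rules out at most one term. There are at most $n^2$ ratios. ∎

**Theorem 4 (tolerance to perturbation).** *Fix integers $m,\Delta\ge1$. There are constants $B_0,T_0,K$, depending only on $\mathcal K,\Lambda,m,\Delta$, with the following property.*

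*Let $T_*\ge3$, and take $m$ models in $\mathcal K$ with good periods $T_1,\dots,T_m\in[T_0\log T_*,\,T_*]$. Then there is an integer $1\le B\le B_0$ such that, whenever all gaps between visits to a target of model $\sigma$ lie in $T_\sigma+B\{-\Delta,\dots,\Delta\}$,*

$$\limsup_k\operatorname{Tr}P[k]\le T_*^K\,e^{2\kappa_\sigma T_\sigma}.$$

**Proof.** Write $X\lesssim Y$ for $X\le T_*^KY$. The constant $B_0$ found below depends only on $n,m,\Delta$. We choose $T_0$ last. In particular, it is large enough that all gaps of a model with period $T$ lie in $[T/2,2T]$.

*Step 1: an auxiliary single-output pair.* For a model with period $T$, let $V$ be the sum of the generalized eigenspaces with $|\lambda|\ge1-1/T$. Split $V=V_1\oplus V_0$ as follows.

- If the model is $\Lambda$-regular, $V_1$ is the unstable subspace, $V_0$ is the sum of the remaining generalized eigenspaces in $V$, and $\nu=\lceil\dim V_1/p\rceil$.
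- Otherwise $V_1=0$, $V_0=V$ and $\nu=0$.

Let $\eta_1,\dots,\eta_{d_0}$ be the eigenvalues on $V_0$, by decreasing modulus. Let $Z$ be upper bidiagonal, with diagonal entries $z_j=1/\eta_j$ and ones above the diagonal. Put $\mathbf e=(1,0,\dots,0)$. The matrix with rows $\mathbf eZ^j$, $0\le j<d_0$, is triangular with unit diagonal.

Let $D^0$ be the normalized determinant of $(Z^{-1},\mathbf e)$, with $D^0=1$ if $d_0=0$. It is unchanged when all lags are shifted together. We therefore regard it as a function of the $d_0-1$ gaps between the lags.

Applying (5) to the leading blocks of $Z$ gives $|(\mathbf eZ^t)_j|\le K(1+t)^n|\eta_j|^{-t}$. So Lemma 1 applies with $b\lesssim1$ for lags $O(T)$. In particular, $|D^0|\lesssim1$ for gaps in $[T/2,2T]$.

*Step 2: equal gaps.* We have

$$\det\big[\mathbf eZ^{jT}\big]_{0\le j<d_0}=\prod_{i<j}\frac{z_j^T-z_i^T}{z_j-z_i}.$$

For distinct $z_j$, this follows by diagonalizing $Z$ and comparing with $T=1$. It extends to repeated $z_j$ as a polynomial identity. Since $T$ is good,

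$$|D^0(T,\dots,T)|=\prod_{i<j}|\eta_j|\,\big|[T]_{\eta_j/\eta_i}\big|\gtrsim1.\tag{9}$$

*Step 3: choice of $B$.* For $B\in\mathbb Z$, let $\Phi(B)$ be the product of

$$D^0(T+B\delta_1,\dots,T+B\delta_{d_0-1})\tag{10}$$

over all $m$ models and all $\delta\in\{-\Delta,\dots,\Delta\}^{d_0-1}$. By (9), $|\Phi(0)|\gtrsim1$.

Put $\varepsilon_l=\delta_1+\dots+\delta_{l-1}$. Then (10) is the determinant with rows $\mathbf e(\eta_lZ)^{(l-1)T+B\varepsilon_l}$. By multilinearity, it is a linear function of the entries of the $B$-th power of $\bigotimes_l(\eta_lZ)^{\varepsilon_l}$.

Let $E$ be the Kronecker product of all these matrices. Then $\Phi(B)$ is a linear function of the entries of $E^B$. The order of $E$ is at most some $B_0(n,m,\Delta)$, and $\|E^{-1}\|\le K$. The Cayley–Hamilton theorem for $E^{-1}$ expresses the identity as a combination of $E,\dots,E^{B_0}$ with bounded coefficients. Hence

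$$|\Phi(0)|\le K\max_{1\le B\le B_0}|\Phi(B)|.$$

Choose a maximizing $B$. The product $\Phi(B)$ has boundedly many factors, each $\lesssim1$ in modulus, and $|\Phi(B)|\gtrsim1$. So every factor (10) has modulus $\gtrsim1$.

*Step 4: reconstruction on $V$.* Fix a late time $k$, and let $t_1<t_2<\cdots$ be the lags of the preceding visits. Note that $t_1\le T+B_0\Delta$. We claim that

$$\|x\|\lesssim e^{\kappa T}\max_{j\le\nu+d_0}\|CA^{-t_j}x\|\qquad(x\in V).\tag{11}$$

By homogeneity, it suffices to bound $\|x\|$ when the maximum is at most one. Write $x=x_1+x_0$ with $x_1\in V_1$ and $x_0\in V_0$.

For large $T$ we have

$$\|x_0\|\le K\max_{0\le t<d_0}\|CA^{-t}x_0\|.\tag{12}$$

Otherwise, take a convergent sequence of models, subspaces and unit vectors for which the maximum tends to zero as $T\to\infty$. The limit is a model in $\mathcal K$ with a nonzero unobservable vector in an invariant subspace whose spectrum lies in $|\lambda|\ge1$. This contradicts detectability.

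Each component of $t\mapsto CA^{-t}x_0$ satisfies the recurrence given by the characteristic polynomial of $Z$. It therefore equals $\mathbf eZ^t\zeta$ for some $\zeta$. Bound $\zeta$ by item 3 of Lemma 1, using the lags $t_{\nu+1},\dots,t_{\nu+d_0}$ and Step 3. Here all $f_l\ge-K$, because $\log|\eta_j|\ge-2/T$. With (12), this gives

$$\|x_0\|\lesssim e^{\varphi}\max_{\nu<j\le\nu+d_0}\|CA^{-t_j}x_0\|,\tag{13}$$

where $\varphi$ is the quantity $f_0$ for the auxiliary pair and these lags.

If the model is not $\Lambda$-regular, then $x=x_0$ and $\varphi\le\kappa(T+B_0\Delta)$, which proves (11).

If it is $\Lambda$-regular, then $\varphi\le0$. Put $\alpha=1+\|x_0\|$. From (13),

$$\alpha\lesssim1+\max_{\nu<j\le\nu+d_0}\|A^{-t_j}x_1\|.\tag{14}$$

By (5), $\|A^{-t}|_V\|\lesssim1$ for $t=O(T)$. Hence $\|CA^{-t_j}x_1\|\lesssim\alpha$ for $j\le\nu$. Regularity and item 3 of Lemma 1 show that the coordinate of $x_1$ along $u_i$ is $\lesssim\alpha e^{h_i}$ in modulus. Since $h_i\le f_0\le\kappa(T+B_0\Delta)$ and $h_i\le a_it_\nu$, we obtain

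$$\|x_1\|\lesssim\alpha e^{\kappa T},\qquad \|A^{-t_j}x_1\|\lesssim\alpha(1+1/\Lambda)^{-T/2}\quad(j>\nu).$$

Insert the second bound in (14). Since $T\ge T_0\log T_*$, a large enough $T_0$ makes the coefficient of $\alpha$ on the right at most $1/2$. Thus $\alpha\lesssim1$, and (11) follows.

*Step 5: noise.* Decompose the state orthogonally as $(x_V,x_\perp)\in V\oplus V^\perp$. In these coordinates,
$$A=\begin{bmatrix}A_V&A_{12}\\0&A_{22}\end{bmatrix},$$
and $A_{22}$ has spectral radius below $1-1/T$. By (5), $\mathbb E\|x_\perp[k]\|^2\lesssim1$ for all large $k$. Also

$$x_V[k-t]=A_V^{-t}x_V[k]-\sum_{j=1}^tA_V^{-j}\big(A_{12}x_\perp+w_V\big)[k-t+j-1].$$

So for $j\le\nu+d_0$, the measurement $y[k-t_j]$ equals $CA^{-t_j}x_V[k]$ plus an error with second moment $\lesssim1$.

By (11), the stacked observation matrix on $V$ has a left inverse of norm $\lesssim e^{\kappa T}$. Apply it to these measurements to estimate $x_V[k]$, estimate $x_\perp[k]$ by zero, and take the real part. The mean square error is $\lesssim e^{2\kappa T}$, and the Kalman filter does at least as well. ∎

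## 4 Scheduling Implementation

We now prove the upper bounds in Theorem 1. The ideal period of target $i$ is $H/\kappa_i$. These periods use the whole sensor and equalize the errors $e^{2\kappa_iT_i}$. It remains to pack them with gaps of the form allowed by Theorem 4.

Additional visits never increase a covariance, so unused slots may be filled arbitrarily. We may also assume that $N$ exceeds a fixed constant, since adding a bounded number of targets changes $H$ by a bounded amount.

### 4.1 Finitely Many Models

Let $\mathcal K$ contain $m$ models, with $N_\sigma$ targets of model $\sigma$. Take $B_0$ and $T_0$ from Theorem 4 with $\Delta=m$. Let $L=H+L_0\log N$, where $L_0$ is a large constant.

**Algorithm 1.**

1. Set $\hat T_\sigma=\lceil L/\kappa_\sigma\rceil$ if $\kappa_\sigma>0$, and $\hat T_\sigma=\lceil L(N+mB_0)\rceil$ otherwise.
2. Choose good periods $T_\sigma\in[\hat T_\sigma,\hat T_\sigma+s_0]$. Then choose $B$ by Theorem 4.
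3. Divide the targets of model $\sigma$ into $b_\sigma=\lceil N_\sigma/B\rceil$ blocks of at most $B$ members. Divide time into frames of $B$ slots.
4. Each model with $b_\sigma>0$ releases requests at times $jT_\sigma/(Bb_\sigma)$, $j=0,1,\dots$, measured in frames. Its blocks take these requests in cyclic order.
5. Frame $f$ serves the oldest unserved request released by time $f$, if there is one. On the $l$-th turn of a block of model $\sigma$, its member $h$ is visited at position $(h+lT_\sigma)\bmod B$ of the frame.

**Proof of the upper bound for finite $\mathcal K$.** All periods lie between $cL_0\log N$ and $KL_0N^2$. So Theorem 4 applies when $L_0$ is large. For large $L_0$, the total request rate also satisfies

$$\sum_\sigma\frac{Bb_\sigma}{T_\sigma}\le\sum_\sigma\frac{N_\sigma+B_0}{T_\sigma}\le\frac{H+B_0\sum_\sigma\kappa_\sigma+1}{L}\le1.\tag{15}$$

Hence an interval of length $\ell$ contains at most $\ell+m$ releases.

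Suppose a request released at time $x$ is served in frame $f$. Let $f'$ be the last idle frame before $f$, or $-1$ if there is none. The requests served in frames $f'+1,\dots,f$ were all released in $(f',x]$. Therefore $f-f'\le x-f'+m$, so no request waits more than $m$ frames.

Consecutive turns of a block thus start $T_\sigma$ slots apart, with an error of at most $Bm$. Each gap of each member differs from $T_\sigma$ by less than $B(m+1)$. By step 5, it is also congruent to $T_\sigma$ modulo $B$. So it lies in $T_\sigma+B\{-m,\dots,m\}$.

Finally, $\kappa_\sigma T_\sigma\le L+K$. Theorem 4 gives $\limsup_k\operatorname{Tr}P_i[k]\le N^Ke^{2H}$ for all $i$. ∎

### 4.2 Compact Families of Models

Now all targets may be different. Put $\omega=\lceil N^{1/3}\rceil$, $G=\omega^2$ and $L=H+L_1\omega^2$, where $L_1$ is a large constant.

**Algorithm 2.**

1. Set $\hat\kappa_i=(\lfloor\omega\kappa_i\rfloor+1)/\omega$ and $\hat T_i=G\lceil L/(G\hat\kappa_i)\rceil$.
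2. Choose a good period $T_i=\hat T_i+s_i$ with $0\le s_i\le s_0$. Choose $B_i$ by Theorem 4, with $m=1$, $\Delta=s_0+1$ and $T_*=T_i$.
3. Group the targets by the triple $(\hat T,s,B)$, and divide each group into blocks of at most $B$ members.
4. Divide time into frames of $G$ slots. A *lane* of a group consists of $B$ consecutive positions, the same in every frame. It serves $\hat T/G$ blocks in cyclic order, with empty blocks allowed. Give each group as many disjoint lanes as it needs.
5. On the $l$-th turn of a block, visit its member $h$ at position $(h+ls)\bmod B$ of the lane.

**Proof of the upper bound for compact $\mathcal K$.** We first check that the lanes fit in a frame. Let $\bar\kappa$ bound $\kappa$ on $\mathcal K$. There are $O(\omega)$ groups, and a group of $N'$ targets needs at most $N'G/\hat T+B_0$ positions. Also $\sum_i\hat\kappa_i\le H+\omega^2$. The number of positions needed is therefore at most

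$$G\,\frac{H+\omega^2}{L}+K_1\omega,$$

with $K_1$ independent of $L_1$. Since $H\le\bar\kappa\omega^3$, for $\omega\ge L_1$ we have

$$G-G\,\frac{H+\omega^2}{L}=\frac{(L_1-1)\omega^4}{L}\ge\frac{L_1-1}{\bar\kappa+1}\,\omega .$$

So the lanes fit when $L_1$ is large.

Each gap of target $i$ equals $\hat T_i+g$, where $|g|<B_i$ and $g\equiv s_i\pmod{B_i}$. It therefore lies in $T_i+B_i\{-\Delta,\dots,\Delta\}$. Moreover $G\le T_i\le N^K$ and $\kappa_iT_i\le H+K\omega^2$. Theorem 4 gives $\limsup_k\operatorname{Tr}P_i[k]\le e^{2H+KN^{2/3}}$. This completes the proof of Theorem 1. ∎

**Remark 2.** In Algorithm 2, each estimator finds its period from its own model, $N$ and $H$. The sum $H$ can be obtained by one run of distributed averaging, as used in [1]. No Riccati equation is solved to build the schedule.

## 5 Extensions and Special Cases

### 5.1 Arbitrary Detectable Targets

**Corollary 1.** *Under Assumption 1 alone,*

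$$\frac1{KN}\Big(\prod_iM_1(A_i)^{2/p_i}-1\Big)\le\mu_d\le e^{KN^{2/3}}\prod_iM_1(A_i)^2.$$

**Proof.** Divide (8) by $p_i$ and sum over $i$. By concavity and $\sum_ir_i\le1$, the right-hand side is at most $\log(1+K\gamma N)$. This gives the lower bound. The upper bound follows from Section 4.2, since $\kappa_i\le\log M_1(A_i)$. ∎

**Corollary 2.** *Draw the models independently from a distribution on $\mathcal K$, of fixed dimensions, under which $(A,C)$ has a density. Then, almost surely,*

$$\lim_{N\to\infty}N^{-1}\log\mu_d=2\,\mathbb E\log M_p(A).$$

**Proof.** For $p=1$, use Theorem 1 and the law of large numbers. For $p\ge2$, the probability $\epsilon(\Lambda)$ of not being $\Lambda$-regular tends to zero as $\Lambda\to\infty$, by Theorem 2. Apply the lower bound to the $\Lambda$-regular targets alone, and Section 4.2 to all targets. Every limit point is then within $O(\epsilon(\Lambda))$ of the stated value, with a constant depending only on $\mathcal K$. Let $\Lambda\to\infty$. ∎

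### 5.2 The Visiting Frequencies Are Forced

**Corollary 3.** *Under the hypotheses of Theorem 1, suppose $H/\log N\to\infty$. Any schedules with cost $e^{(2+o(1))H}$ satisfy $\sum_i|r_i-\kappa_i/H|\to0$.*

**Proof.** By (7),
$$\kappa_i/H\le(1+o(1))r_i+(K/H)\,r_i\log(1/r_i).$$
Hence the positive parts of $\kappa_i/H-r_i$ sum to $o(1)$. So do the negative parts, because $\sum_ir_i\le1=\sum_i\kappa_i/H$. ∎

### 5.3 Optimality within a Constant Factor

**Corollary 4.** *Let $\mathcal K$ be finite. Suppose every model has one output, at least one unstable eigenvalue, only simple unstable eigenvalues, and no eigenvalue on the unit circle. Then*

$$\frac cN\prod_iM_i^2\le\mu_d\le\frac KN\prod_iM_i^2.$$

**Proof.** The lower bound follows from Corollary 1. For the upper bound, repeat the proof of Theorem 4 with $V_0=V$ and $\nu=0$. For large $T$, the subspace $V$ is the unstable subspace. Polynomial factors arose in three places, and each can now be removed.

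First, $Z$ has distinct eigenvalues, so $b\le K$. Second, $A_V^{-t}$ and $A_{22}^t$ decay geometrically, so the second moments in Step 5 are bounded.

Third, the period can be chosen so that (9) is at least a constant. Let $z\ne1$ be one of the finitely many eigenvalue ratios. Suppose $z^T$ and $z^{T'}$ both tend to one along coprime pairs with $0<T'-T\le s_0$. Then $z$ is a root of unity. So eventually $z^T=z^{T'}=1$, which forces $z=1$, a contradiction. The counting in Lemma 4 therefore works with a constant in place of $1/(4T)$.

Steps 4 and 5 now give

$$\operatorname{Tr}P[k]\le Ke^{2\varphi}\le Ke^{2\kappa T}|\lambda_1|^{-2(T-t_1)}.$$

Averaging over the values of $t_1$ in one gap gives at most $Ke^{2\kappa T}/T$.

Since $H\ge cN$, we may run Algorithm 1 with $L=H+L_0$. Inequality (15) still holds, all periods are of order $N$, and $\kappa_\sigma T_\sigma\le H+K$. ∎

## 6 Examples

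In both examples the $N$ targets are identical and the noise covariances are identity matrices.

### 6.1 Example A

Let $A=\operatorname{diag}(3,2,-2)$ and $C=[1\ \ 1\ \ 1]$, so that $M_1(A)=12$.

| Schedule | Cost |
|---|---|
| I.i.d. random selection | infinite for $N\ge2$ |
| Round robin | infinite for even $N$ |
| Three consecutive visits to each target in turn | at least $c\,729^N/N$ |
| Schedule of Corollary 4, and the optimum | $\Theta(144^N/N)$ |

For the first row, finite expected error requires $9(1-q_i)<1$ for every selection probability $q_i$. For the second, measurements at times of equal parity cannot separate the modes $2$ and $-2$. For the third, the first mode goes unobserved for $3N-3$ steps. The last row is Corollary 4.

Round robin has minimal consecutiveness in the sense of [1]. That property alone therefore does not ensure finite cost.

### 6.2 Example B

Let $A=\operatorname{diag}(6,3,2)$ and $p=2$, so that $M_2(A)=6\cdot2=12$. By Theorems 1 and 2, almost every $C$ gives
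$$\log\mu_d=N\log144+O(\log N).$$
The entropy bound (8) and the spectral radius each give only the rate $\log36$.

Now take
$$C=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix}.$$
Each target splits into two independent single-output systems, both with Mahler measure $6$. Every period is good, because the eigenvalues are positive. Theorem 4 applied to round robin, together with Corollary 1, gives
$$\log\mu_d=N\log36+O(\log N).$$

So regularity cannot be omitted from Theorem 1. An arbitrarily small generic coupling of these two outputs raises the growth factor per target from $36$ to $144$.

## 7 Conclusion

We have shown that the optimal cost of the deterministic scheduling problem is $\prod_iM_{p_i}(A_i)^2$ up to lower-order factors, for all detectable single-output targets and almost all multi-output targets. Nearly even spacing attains this value, provided the frequencies are proportional to $\log M_{p_i}(A_i)$ and resonant gaps are avoided.

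The results concern growth in $N$, and we have not optimized the constants. The exact rate for exceptional multi-output models remains open. Corollary 1 locates it within a factor $\max_ip_i$, and Example B shows that it depends on more than the spectrum and the number of outputs.

## 8 Appendix

*A. Proof of Theorem 2*

Here constants may depend on $A$. Consider three conditions:

- (a) The eigenvalues of $A$ are simple.
- (b) No circle centered at the origin contains more than two of them.
- (c) $\det[z_j^{-t_l}]_{l,j\le s}\ne0$ for all distinct unstable eigenvalues $z_1,\dots,z_s$ and all distinct integers $t_1,\dots,t_s$.

*The conditions hold for the stated matrices.* For distinct positive eigenvalues, (a) and (b) are clear, and (c) follows from Descartes' rule of signs.

For general $A$, fix the exponents in (c) and clear negative powers. Multiply the resulting determinants over all ordered $s$-tuples of distinct eigenvalue indices. This gives a symmetric polynomial in the eigenvalues, hence a polynomial in $A$. It is not identically zero, by the positive case. There are countably many choices of exponents, so (c) holds almost everywhere.

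In the same way, for almost every $A$ the products $\lambda_i\lambda_j$ with $i\le j$ are all distinct. (A diagonal matrix of distinct primes is a witness.) This implies (a). It also implies (b), because each real eigenvalue or conjugate pair on a circle of radius $\rho$ gives one such product equal to $\rho^2$.

Now fix $A$ satisfying (a)–(c), with $d\ge1$ unstable eigenvalues. Items 1 and 2 of Definition 1 hold for large $\Lambda$. It remains to prove item 3.

*A uniform scalar bound.* Let $z_1,\dots,z_s$ be unstable eigenvalues with strictly decreasing moduli. We claim that

$$W(t)=\big|\det[z_j^{-t_l}]\big|\prod_l|z_l|^{t_l}\ge c\qquad\text{for all integers }t_1<\dots<t_s.\tag{16}$$

The function $W$ depends only on the gaps. If (16) fails, there is a sequence with $W\to0$ along which each gap is either constant or tends to infinity. The diverging gaps divide the indices into runs.

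Rescale the matrix as in Lemma 1. Its entries have modulus at most one. For $l>i$, entry $(l,i)$ has modulus

$$\exp\Big(-\sum_{i<j\le l}(a_i-a_j)(t_j-t_{j-1})\Big).$$

This tends to zero when $l$ lies in a later run than $i$. So the matrix is asymptotically block triangular, and $W$ tends to the product of the corresponding quantities for the runs. These are constant along the sequence, and nonzero by (c). This contradiction proves (16).

*The polynomials $D_I(t)$ are uniformly nonzero.* Fix $I=\{i_1<i_2<\cdots\}$. Choose a complex matrix $C_0$ such that $C_0u_{i_l}$ is the standard basis vector of $\mathbb C^p$ whose index is congruent to $l$ modulo $p$.

At $C=C_0$, the determinant $D_I(t)$ factors over these residue classes. Within one class the moduli decrease strictly, by (b) and $p\ge2$. Hence (16) gives $|D_I(t)|\ge c$ at $C_0$, for all lags.

Now $D_I(t)$ is a polynomial of degree at most $d$ in the entries of $C$, and $C_0$ does not depend on $t$. So its real or imaginary part has a coefficient of modulus at least $c$, uniformly in $t$.

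*Almost every $C$.* We use the following consequence of the Brudnyi–Ganzburg inequality [17]. Let $f$ be a nonzero real polynomial of degree at most $d$ on a cube $\Omega$. Then the subset of $\Omega$ where $|f|\le\epsilon\sup_\Omega|f|$ has measure at most $K\epsilon^{1/d}$, with $K$ depending only on $d$ and $\Omega$.

Fix a cube of real matrices $C$, and consider lags with largest entry $\ell$. By the above and the equivalence of norms on polynomials of bounded degree, the set where $|D_I(t)|<\ell^{-d(d+1)}$ has measure at most $K\ell^{-d-1}$. There are at most $\ell^{d-1}$ such lag vectors, so these measures have a finite sum.

By the Borel–Cantelli lemma, almost every $C$ has only finitely many exceptional pairs $(I,t)$. Each $D_I(t)$ is also nonzero almost everywhere. Increasing $\Lambda$ to cover the finitely many exceptions gives item 3. ∎
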